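# Multi-Sine Performance Limits of Reset Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the single-tone frequency analysis of reset control systems can be extended to inputs with arbitrarily many tones. For every stable, strictly proper plant without zeros on a given frequency band, and every small $\varepsilon>0$, a stabilizing zero-crossing reset controller is constructed. It tracks all multi-sines in the band with a mean absolute error of at most $\varepsilon$ times the sum of the amplitudes, and its $L_1$ gain from reference to error is at most $1+\varepsilon$. Solutions are understood in the sense of Filippov, and the steady-state bound is robust to a small dwell time. From a suitable initial state, the settling time, defined through the integral of the absolute error, is $O(\varepsilon^{-2}\ln(1/\varepsilon))$. If the plant has a real right half-plane zero, no linear time-invariant controller meets this specification. If, in addition, the band starts at zero frequency, no causal controller improves the settling time by more than a constant factor. Finally, peak errors, which are used to define pseudo-sensitivities, are shown to behave in the opposite way. A peak bound which holds for all multi-sines after a common transient, and tolerates bounded perturbations, obeys the same limit imposed by such a zero as in linear control.

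## I. Introduction

Linear controllers owe much of their success to superposition: one plot of the sensitivity function bounds the error for every sum of sinusoids. They are also subject to hard trade-offs. If the plant has a right half-plane zero, then strong attenuation in one band forces strong amplification in another [1], [2]. Reset controllers, which go back to the Clegg integrator [3], are linear filters whose state jumps when the error crosses zero. They are known to overcome some linear limitations on step responses [4], [5].

Reset controllers are usually designed in the frequency domain, by means of describing functions [6], [7]. Dastjerdi, Astolfi, Saikumar, Karbasizadeh, Valério and HosseinNia [8] introduced a closed-loop frequency response and the pseudo-sensitivity $S_\infty$. Its modulus is the steady-state peak error for one sinusoid of unit amplitude. Further closed-loop methods are given in [9], and frequency-dependent gain bounds for periodic inputs of non-linear systems in [10]. The authors of [8] point out that, for lack of superposition, $S_\infty$ is only indicative when several tones are present. It is therefore natural to ask whether *one* reset controller can beat the linear limits on *all* multi-sines, and at what cost.

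Sinusoids of unknown frequency can also be rejected by adaptive control [11]–[13]. Such schemes use non-linear update laws and are typically dimensioned from a bound on the number of tones. In online control, minimax regret rates are known when the benchmark is a class of causal linear policies, see e.g. [14]. Here the number of tones is unrestricted, the benchmark is exact cancellation of the tones, and the controller has one linear flow and one linear jump map.

In this paper three results are proved.

1. For the mean absolute error, a reset controller removes the linear trade-off for all multi-sines at once, on any stable, strictly proper plant without zeros on the band (Theorem 1).
2. For a plant with a real right half-plane zero and a band $[0,\Omega]$, the cost of accuracy $\varepsilon$ is a settling time of order exactly $\varepsilon^{-2}\ln(1/\varepsilon)$. The lower bound covers all causal controllers, so a suitably initialized reset controller is optimal up to a plant-dependent constant (Theorem 2).
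3. For the peak error, a uniform and robust multi-sine version of the pseudo-sensitivity cannot beat the linear limit due to such a zero (Theorem 3).

Several tools are borrowed. Potentials of logarithmic degree come from the $p$-norm algorithms of online learning [15], and lower bounds by random signs are standard in that field [16]. Monomials are realized by a bilinear system as in [17], and the plant is inverted one frequency at a time as in adaptive cancellation [11]. Theorem 3 is a peak-error counterpart of the $L_2$ result of [18].

Section II fixes the model and the specification. Section III contains the construction and the matching lower bound, and Section IV deals with peak errors. An example and conclusions follow in Sections V and VI.

## II. Preliminaries

Consider the single-input single-output plant

$$\dot x_p=A_px_p+B_pu,\qquad y=C_px_p,\qquad e=r-y,\tag{1}$$

with transfer function $G$ and impulse response $g$. References $r$ are measurable and locally bounded on $[0,\infty)$. Let $\mathcal B\subset[0,\infty)$ be a compact interval of length $\Omega>0$.

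**Assumption 1.** $A_p$ is Hurwitz and $g_0:=\min_{\omega\in\mathcal B}|G(j\omega)|>0$.

This assumption is in force throughout, and we set $\tau_G=g_0^{-1}\int_0^\infty t|g(t)|\,dt$. A multi-sine is a finite sum

$$p(t)=\sum_{i=1}^Nc_i\cos(\nu_it+\varphi_i),\qquad \|p\|:=\sum_{i=1}^N|c_i|.\tag{2}$$

The set of multi-sines with all $\nu_i\in\mathcal B$, and with any $N$, is denoted by $\mathcal M$. We also write $\langle f\rangle=\limsup_{t\to\infty}t^{-1}\int_0^t|f|$.

As in [19], zero crossings are detected by a variable $\sigma\in\{-1,1\}$. The reset controller is

$$\begin{cases}\dot x_r=A_rx_r+B_re,&\sigma e\ge0,\\ x_r^+=A_\rho x_r,\quad\sigma^+=-\sigma,&\sigma e\le0,\\ u=C_rx_r.\end{cases}\tag{3}$$

In our design $x_r=(x_-,x_+)$ and $A_\rho=\operatorname{diag}(-I,I)$. The input drives only $x_-$, and the output depends only on $x_+$. Hence $\chi=(\sigma x_-,x_+)$ does not jump, and

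$$\dot\chi=(A_0+\sigma A_1)\chi+B_r\sigma e,\qquad u=C_r\chi,\tag{4}$$

where $A_0$ and $A_1$ are the block-diagonal and the off-diagonal parts of $A_r$.

**Definition 1.** A *solution* is an absolutely continuous $x=(x_p,\chi)$ which satisfies (1) and (4) for some measurable $\sigma$ with $|\sigma|\le1$ and $\sigma e=|e|$ almost everywhere.

This definition includes the trajectories of (3) and continues them past accumulation points of resets. It describes a differential inclusion which is measurable in time and upper semicontinuous in the state, with compact convex values and linear growth. Solutions therefore exist and extend to $[0,\infty)$ [20]. Our bounds hold for every solution.

The lower bounds concern a much larger class of controllers.

**Definition 2.** An *admissible loop* consists of (1), with $x_p(0)=0$, and a rule assigning to each reference one or more locally integrable responses $u$, such that:

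- if $r=\tilde r$ on $[0,t)$, then every response to $r$ agrees on $[0,t)$ with some response to $\tilde r$;
- $x_p$ is bounded whenever $r$ is bounded.

**Definition 3.** An admissible loop has *accuracy* $\varepsilon$ and *settling time* $T$ if all its responses satisfy

$$\int_0^t|e|\le(1+\varepsilon)\int_0^t|r-p|+\varepsilon(t+T)\tag{5}$$

for all $t\ge0$, all references $r$ and all $p\in\mathcal M$ with $\|p\|\le1$.

Thus the tones of the reference in $\mathcal B$ must be removed, and the rest of it must hardly be amplified.

**Remark 1.** Let $G(z)=0$ with $z>0$, and suppose a stable linear time-invariant loop with sensitivity $S$ satisfies (5). Taking $r=p=\cos\nu t$ gives $|S(j\nu)|\le\pi\varepsilon/2$ on $\mathcal B$. Taking $p=0$ and sinusoids of large amplitude gives $|S(j\nu)|\le1+\varepsilon$ for all $\nu$. Since $S(z)=1$, the Poisson inequality [2] yields

$$\Big(\frac{\pi\varepsilon}2\Big)^{\theta}(1+\varepsilon)^{1-\theta}\ge1,\qquad\theta=\frac2\pi\int_{\mathcal B}\frac{z\,d\nu}{z^2+\nu^2}.\tag{6}$$

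This fails for small $\varepsilon$, whatever the value of $T$.

For a general loop the zero acts through the variable $\zeta=C_p(zI-A_p)^{-1}x_p$. Since $G(z)=0$,

$$\dot\zeta=z\zeta-y,\qquad\text{and}\qquad\zeta(t)=\int_t^\infty e^{-z(\tau-t)}y(\tau)\,d\tau\ \text{ if $x_p$ is bounded}.\tag{7}$$

## III. Closed-Loop Mean Error of Reset Control Systems

### A. The Reset Controller

For $0<\varepsilon<1$ let

$$k=\lceil4\ln(1/\varepsilon)\rceil,\qquad h=\frac{\varepsilon}{1000\,\tau_G},\qquad\eta=\frac h{2k},\qquad\lambda=8\tau_Gh^2,$$

$$\alpha=\frac\lambda k,\qquad T=\frac1\alpha,\qquad\mu=\frac{\varepsilon\alpha}{20},\qquad\vartheta=\frac{\varepsilon^2}{80},\qquad M=\lceil\Omega T\rceil.$$

These choices give

$$T=125000\,\tau_Gk\,\varepsilon^{-2},\qquad\mu\le\lambda\le h,\qquad2\alpha\le\eta,\qquad\frac{11}\eta\le\frac{\varepsilon T}5.\tag{8}$$

Note that $4^k\ge\varepsilon^{-5}$, $M=O(k\varepsilon^{-2})$, and $g$ decays exponentially. Hence there is $\varepsilon_0=\varepsilon_0(G,\mathcal B)\in(0,1)$ such that, for $\varepsilon\le\varepsilon_0$,

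$$k\ge2,\qquad12M\le\vartheta4^k,\qquad\int_0^\infty t|g(t)|e^{2ht}dt\le2g_0\tau_G.\tag{9}$$

Fix such an $\varepsilon$. Choose $\omega_1,\dots,\omega_M\in\mathcal B$ so that each point of $\mathcal B$ is within $\alpha$ of one of them.

The controller has a real state $x_0$ and complex states $x^m_{ab}$, with $1\le m\le M$, $0\le a\le k$ and $0\le b\le k-1$. Its base linear system is

$$\begin{aligned}
\dot x_0&=-\mu x_0+\tfrac{\mu\varepsilon}4e,\\
\dot x^m_{00}&=-\lambda x^m_{00}+x_0,\\
\dot x^m_{ab}&=\big(j(a-b)\omega_m-\lambda\big)x^m_{ab}+\eta\big(a\,x^m_{a-1,b}+b\,x^m_{a,b-1}\big),\quad a+b\ge1,\\
u&=\frac hM\sum_{m=1}^M\operatorname{Re}\frac{x^m_{k,k-1}}{G(j\omega_m)}.
\end{aligned}\tag{10}$$

At a reset, $x_0$ and all $x^m_{ab}$ with $a+b$ even change sign, and the other states are kept. In real coordinates this is a controller (3) of order $1+2Mk(k+1)$.

The idea is as follows. In the coordinates (4), the states are weighted moments of short-time Fourier transforms of the sign of the error. The moments of high degree single out the frequencies with which this sign is correlated, and the output acts at these frequencies.

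### B. Stability and Performance

In order to cover delayed resets as well, consider any trajectory of (1) and (4) with measurable $|\sigma|\le1$. Let

$$d=|e|-\sigma e\ge0,$$

so that $d=0$ for a solution. Fix $\beta_0\ge0$ and define $\hat\chi=(\beta,\xi^m_{ab})$ by

$$\dot{\hat\chi}=(A_0+\sigma A_1)\hat\chi+B_r|e|,\qquad\beta(0)=\beta_0,\quad\xi^m_{ab}(0)=0.$$

Let $\hat x_p$ and $\hat y$ be the state and the output of the plant driven from rest by $C_r\hat\chi$. Then

$$\dot\beta=-\mu\beta+\tfrac{\mu\varepsilon}4|e|,\qquad\beta\ge0.\tag{11}$$

Define

$$Z_m(s,t)=\eta\int_s^te^{j\omega_m(t-\tau)}\sigma(\tau)\,d\tau.$$

Since $\partial_tZ_m=j\omega_mZ_m+\eta\sigma$ and $Z_m(t,t)=0$, differentiation shows that

$$\xi^m_{ab}(t)=\int_0^t\beta(s)e^{-\lambda(t-s)}Z_m(s,t)^a\,\overline{Z_m(s,t)}^{\,b}\,ds.\tag{12}$$

The storage function is

$$U=\frac1M\sum_{m=1}^MU_m,\qquad U_m(t)=\int_0^t\beta(s)e^{-\lambda(t-s)}\big(1+|Z_m(s,t)|^{2k}\big)ds.$$

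Three lemmas precede the main theorem. The first one is a dissipation inequality.

**Lemma 1.** Almost everywhere, $\dot U\le-\frac\lambda2U+\beta+\sigma\hat y$.

*Proof.* Write $\xi^m=\xi^m_{k,k-1}$ and $\psi=\frac hM\sum_m\operatorname{Re}\xi^m$. Since $\partial_t|Z_m|^{2k}=h\sigma\operatorname{Re}(Z_m^k\bar Z_m^{k-1})$,

$$\dot U=-\lambda U+\beta+\sigma\psi.\tag{13}$$

By (12), $|\xi^m_{ab}|\le U_m$. Thus $|\psi|\le hU$ and $\dot U\ge-2hU$, which gives $U(\tau)\le e^{2h(t-\tau)}U(t)$ for $\tau\le t$. Moreover,

$$|\dot\xi^m-j\omega_m\xi^m|\le\big(\lambda+(2k-1)\eta\big)U_m\le2hU_m.$$

Extend $\xi^m$ and $U_m$ by zero to negative times. For $s\ge0$ it follows that

$$\frac1M\sum_m\big|\xi^m(t-s)-e^{-j\omega_ms}\xi^m(t)\big|\le2h\int_{t-s}^tU\le2hse^{2hs}U(t).$$

Since $g$ is real,

$$\hat y(t)-\psi(t)=\frac hM\sum_m\operatorname{Re}\int_0^\infty\frac{g(s)}{G(j\omega_m)}\big(\xi^m(t-s)-e^{-j\omega_ms}\xi^m(t)\big)ds.$$

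By (9), $|\hat y-\psi|\le4\tau_Gh^2U=\frac\lambda2U$. Substituting in (13) completes the proof. ∎

The second lemma shows that $\sigma$ cannot be correlated with a multi-sine unless the storage is large.

**Lemma 2.** Let $p\in\mathcal M$ and $A=\|p\|>0$. If $\beta\ge\vartheta A/3$ on $[s,t]$, then

$$\int_s^t\sigma p\le\min\Big\{AT,\ U(t)+\frac{\varepsilon AT}5\Big\}+\frac\lambda2\int_s^tU+\frac{\varepsilon A}5(t-s).$$

*Proof.* Fix $\tau\in[s,t]$ and $\nu\in\mathcal B$, and let

$$\Phi_\nu=\int_s^\tau e^{(j\nu-\alpha)(\tau-v)}\sigma(v)\,dv.$$

Choose $m$ with $|\nu-\omega_m|\le\alpha$ and set $q=\alpha-j(\nu-\omega_m)$, so that $|q|\le2\alpha$. Integration by parts gives

$$\eta\Phi_\nu=e^{-q(\tau-s)}Z_m(s,\tau)+q\int_s^\tau e^{-q(\tau-v)}Z_m(v,\tau)\,dv.\tag{14}$$

Let $X(v)=e^{-\alpha(\tau-v)/2}|Z_m(v,\tau)|$. Since $k\alpha=\lambda$, the hypothesis on $\beta$ implies

$$\int_s^\tau X^{2k}\le Q:=\frac{3MU(\tau)}{\vartheta A}.$$

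Note also that $X\le2+2^{1-2k}X^{2k}$. The modulus of the last term of (14) is therefore at most

$$2\alpha\int_s^\tau e^{-\alpha(\tau-v)/2}X(v)\,dv\le8+2\alpha\,2^{1-2k}Q.$$

The modulus of the first term is at most $1$ if $\tau-s\le1/\eta$. Otherwise it is at most $1+X(v)$ for every $v\in[s,s+1/\eta]$, and averaging over $v$ bounds it by $3+\eta2^{1-2k}Q$. Using (8) and (9),

$$|\Phi_\nu|\le\frac{11}\eta+4^{1-k}Q\le\frac{\varepsilon T}5+\frac{U(\tau)}A.$$

Now let $\Psi(\tau)=\int_s^\tau e^{-\alpha(\tau-v)}\sigma(v)p(v)\,dv$. Then

$$|\Psi(\tau)|\le\sum_i|c_i|\,|\Phi_{\nu_i}|\le U(\tau)+\frac{\varepsilon AT}5,$$

and also $|\Psi|\le A/\alpha=AT$. The claim follows from $\int_s^t\sigma p=\Psi(t)+\alpha\int_s^t\Psi$ and $\alpha\le\lambda/2$. ∎

The third lemma removes the hypothesis on $\beta$, using the fact that $\beta$ stays small only if the error is small on average.

**Lemma 3.** Let $p\in\mathcal M$, $A=\|p\|$ and $w=|r-p|+|y-\hat y|+d$. For all $t\ge0$,

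$$\Big(1-\frac\varepsilon4\Big)\int_0^t|e|\le\int_0^tw+\frac{\beta_0}\mu+\frac35\varepsilon At+4AT.\tag{15}$$

If $\beta_0\ge\vartheta A$, the last term can be replaced by $\varepsilon AT/5$.

*Proof.* Since $\sigma y=\sigma r-|e|+d$, Lemma 1 gives

$$\dot U\le-\tfrac\lambda2U+\beta-|e|+\sigma p+w.\tag{16}$$

Set

$$J(s,t)=\int_s^t(|e|-\beta-w)+U(t)-U(s).$$

By (11), $\int_0^t\beta\le\frac\varepsilon4\int_0^t|e|+\beta_0/\mu$. As $U(0)=0$, it suffices to bound $J(0,t)-U(t)$ by the last two terms of (15). For $A=0$ this follows from (16), so let $A>0$.

Take an interval $[t_0,t_1]$ of length at most $1/\mu$. Let $s$ be its first point at which $\beta\ge\vartheta A$, and let $s=t_1$ if there is no such point.

Consider first $[t_0,s]$. If $s>t_0$, then $\beta\le\vartheta A$ on this interval, and (11) gives

$$\int_{t_0}^s|e|\le\frac{8\vartheta A}{\varepsilon\mu}=2AT.$$

By (16), $\dot U\le-\frac\lambda2U+A+\beta+w$. Hence $U(s)\le U(t_0)+2A/\lambda+\int_{t_0}^s(\beta+w)$. Since $2/\lambda\le T$, we obtain $J(t_0,s)\le3AT$.

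Consider next $[s,t_1]$. If $s<t_1$, then $\dot\beta\ge-\mu\beta$ implies $\beta\ge\vartheta A/3$ on this interval. Integrating (16) and applying Lemma 2 yields

$$J(s,t_1)\le\min\Big\{AT,\ U(t_1)+\frac{\varepsilon AT}5\Big\}+\frac{\varepsilon A}5(t_1-s).\tag{17}$$

In all cases $J(t_0,t_1)\le4AT+\varepsilon A(t_1-t_0)/5$. Dividing $[0,t]$ into $\lceil\mu t\rceil$ such intervals gives

$$J(0,t)\le4AT\lceil\mu t\rceil+\varepsilon At/5.$$

Since $4T\mu=\varepsilon/5$, this proves (15). For $\mu t\ge1$ it gives $J(0,t)\le3\varepsilon At/5$, which proves the last statement in that case. If $\mu t<1$ and $\beta_0\ge\vartheta A$, the last statement follows from (17) with $s=0$ and $t_1=t$. ∎

**Theorem 1.** Suppose Assumption 1 holds and $0<\varepsilon\le\varepsilon_0$. The reset controller (10) has order $O(\varepsilon^{-2}\ln^3(1/\varepsilon))$. There are $C,c>0$, depending only on the plant and the controller, for which the following hold.

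(i) Every solution satisfies $|x(t)|\le Ce^{-ct}|x(0)|+C\sup_{[0,t]}|r|$.

(ii) Every solution satisfies, for all $p\in\mathcal M$ and $t\ge0$,

$$\int_0^t|e|\le(1+\varepsilon)\int_0^t|r-p|+(\varepsilon t+6T)\|p\|+C|x(0)|.$$

In particular, the $L_1$ gain from $r$ to $e$ is at most $1+\varepsilon$.

(iii) If $\sigma(0)=1$, $x_0(0)=\vartheta$ and all other states start at zero, then the loop is admissible and has accuracy $\varepsilon$ and settling time

$$T=125000\,\tau_G\,\varepsilon^{-2}\lceil4\ln(1/\varepsilon)\rceil.$$

*Proof.* The constants $C$ and $c$ may change from line to line. Order the complex states by $a+b$, with $x_0$ first. Then $A_0+\sigma A_1$ is triangular and bounded, and its diagonal entries are constant with real parts $-\mu$ or $-\lambda$. Its transition matrix therefore decays exponentially, uniformly in $\sigma$.

The difference $\chi-\hat\chi$ obeys these dynamics with input $-B_rd$, and $A_p$ is Hurwitz. Thus $\tilde x=x-(\hat x_p,\hat\chi)$ satisfies

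$$|\tilde x(t)|+|y(t)-\hat y(t)|\le Ce^{-ct}|\tilde x(0)|+C\int_0^te^{-c(t-\tau)}d(\tau)\,d\tau.\tag{18}$$

Take $\beta_0=0$ and $p=0$, and let $V=U+2\beta/\mu$. By (11) and (16),

$$\dot V\le-\tfrac\lambda2U-\beta+w\le-\tfrac\mu2V+w.$$

By (12), $|\hat\chi|\le CV$, and $\hat x_p$ is the state of a stable filter driven by $\hat\chi$. Together with (18), this gives

$$|x(t)|\le Ce^{-ct}|x(0)|+C\int_0^te^{-c(t-\tau)}\big(|r(\tau)|+d(\tau)\big)d\tau.\tag{19}$$

For a solution $d=0$, which proves (i).

For (ii), keep $\beta_0=0$. By (18), $\int_0^\infty|y-\hat y|\le C|x(0)|$. The claim follows from (15) and $(1-\varepsilon/4)^{-1}\le1+\varepsilon/3\le4/3$.

For (iii), solutions can be concatenated, so admissibility follows from (i). Take $\beta_0=\vartheta$. Then $\tilde x=0$, $w=|r-p|$ and $\beta_0/\mu=\varepsilon T/4$. For $\|p\|\le1$ the last statement of Lemma 3 gives

$$\Big(1-\frac\varepsilon4\Big)\int_0^t|e|\le\int_0^t|r-p|+\frac35\varepsilon t+\frac9{20}\varepsilon T,$$

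which implies (5). ∎

The steady-state performance does not rely on arbitrarily fast resetting. In the time-regularized version of (3), resets are suspended for $\delta>0$ time units after each reset [19].

**Corollary 1.** Under the hypotheses of Theorem 1, every solution satisfies

$$\langle e\rangle\le(1+\varepsilon)\langle r-p\rangle+\varepsilon\|p\|\qquad\text{for all }p\in\mathcal M.\tag{20}$$

Moreover, there are $\delta_0,C>0$, depending only on the plant and the controller, with the following property. If $\delta\le\delta_0$ and $r$ is Lipschitz with $|r|+|\dot r|\le R$, then all trajectories of the time-regularized loop are bounded. They satisfy (20) with $C\delta R$ added to the right-hand side.

*Proof.* The first statement follows from Theorem 1(ii).

In the regularized loop $\sigma e\ge0$ just after a reset. Hence, if $d(t)>0$ at a flow time $t>\delta$, then $e$ has a zero in $[t-\delta,t]$. Since $|\dot y|\le C|x|$, for almost all $t>\delta$,

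$$d(t)\le2\int_{t-\delta}^t|\dot e|\le C\delta\Big(R+\sup_{[t-\delta,t]}|x|\Big).$$

Insert this in (19). For small $\delta$, taking suprema over $[0,t]$ shows that $x$ is bounded. Taking upper limits then gives $\limsup|x|\le CR$. Thus $d$ and, by (18), $|y-\hat y|$ are asymptotically at most $C\delta R$. Lemma 3 concludes the proof. ∎

For $r=p\in\mathcal M$ one can take $R=(1+\max\mathcal B)\|p\|$. The same dwell time therefore works for any number of tones.

**Remark 2.** By triangularity, (10) satisfies the open-loop conditions of [6], [8]: $A_r$ is Hurwitz and $A_\rho e^{A_r\pi/\omega}$ is Schur for all $\omega>0$. Neither the $H_\beta$ condition nor convergence to a periodic solution is used or claimed. Whenever a sinusoid of frequency $\omega\in\mathcal B$ does produce a periodic response, (20) gives $|S_n(j\omega)|\le2\varepsilon$ for all the harmonic sensitivities $S_n$ of [8].

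**Remark 3.** The controller can be added to an existing design, including one for an unstable plant. If an internally stable linear loop has sensitivity $S_0$, an additional plant input $u_R$ gives $e=S_0r-GS_0u_R$. Provided $GS_0$ does not vanish on $\mathcal B$, Theorem 1 applies with $GS_0$ and $S_0r$ in place of $G$ and $r$. From rest, the integral of the absolute error then exceeds that of the linear design by at most a factor $1+\varepsilon$, for every reference.

### C. Optimality of the Settling Time

We now show that the order of $T$ cannot be improved, including the logarithm. The proof uses a random square wave whose correlation decays at the rate given by the zero. No causal loop can appreciably reduce its expected mean error. Yet a typical realization is noticeably correlated with some sinusoid.

**Theorem 2.** Let $\mathcal B=[0,\Omega]$ and $G(z)=0$ with $z>0$. There are an absolute constant $c_*>0$ and $\varepsilon_1=\varepsilon_1(\Omega/z)>0$ such that every admissible loop with accuracy $\varepsilon\le\varepsilon_1$ and settling time $T$ satisfies

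$$T\ge\frac{c_*}z\,\varepsilon^{-2}\ln\frac1\varepsilon.$$

*Proof.* Rescale time so that $z=1$, and let $\varepsilon\le1$. Suppose first that $T$ is an integer larger than a threshold $T_*$, which depends only on $\Omega$.

Let $\Delta=1/T$ and $n=T^2$, and define random signs $s_0,\dots,s_{n-1}$ as follows. The sign $s_0$ is uniform. At each later step, independently, the previous sign is kept with probability $e^{-\Delta}$, and otherwise a fresh uniform sign is drawn. Thus

$$\mathbb E[s_{i+1}\mid s_0,\dots,s_i]=e^{-\Delta}s_i.\tag{21}$$

Let $r=s_i$ on $[i\Delta,(i+1)\Delta)$ and $r=0$ on $[T,\infty)$. By Definition 2, responses can be selected interval by interval so that $\zeta_i:=\zeta(i\Delta)$ depends only on $s_0,\dots,s_{i-1}$.

Let $\phi(t)=s_ie^{-(t-i\Delta)}$ on $[i\Delta,(i+1)\Delta)$, and use the last of these expressions also for $t\ge T$. By (7) and $\zeta_0=0$,

$$\int_0^\infty\phi y=\sum_{i=0}^{n-2}s_i(\zeta_i-e^{-\Delta}\zeta_{i+1})+s_{n-1}\zeta_{n-1}=\sum_{i=0}^{n-2}(s_{i+1}-e^{-\Delta}s_i)\zeta_{i+1}.$$

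By (21), this has zero mean. Moreover, $\int_0^\infty\phi r\ge Te^{-\Delta}\ge T-1$ and $|\phi(t)|\le\min\{1,e^{T-t}\}$. Therefore

$$T-1\le\mathbb E\int_0^\infty\phi e\le\mathbb E\int_T^\infty e^{T-t}\Big(\int_0^t|e|\Big)dt.\tag{22}$$

Let $p_m(t)=\cos(2\pi mt/T)$ for $1\le m\le\lfloor\sqrt T\rfloor$. These sinusoids belong to $\mathcal M$ if $T_*$ is large. Set

$$\Gamma=\max_m\int_0^Trp_m.\tag{23}$$

On $[0,T)$ we have $|r-p_m|=1-rp_m$. For the maximizing $m$ and $t\ge T$ it follows that $\int_0^t|r-p_m|\le t-\Gamma$. Applying (5) to each realization in (22) gives

$$T-1\le(1+\varepsilon)(T+1-\mathbb E\Gamma)+\varepsilon(2T+1).$$

Hence $\mathbb E\Gamma\le3\varepsilon T+4$. On the other hand, $\mathbb E\Gamma\ge c_1\sqrt{T\ln T}$ by Lemma 4 in the Appendix. For $T_*$ large we conclude that

$$\varepsilon^2T\ge c_2\ln T,\tag{24}$$

with an absolute constant $c_2>0$.

For general $T$, (5) remains true when $T$ is increased. Thus (24) holds for the least integer $T'>\max\{T,T_*\}$. For small $\varepsilon$ this forces $T'\ge1/\varepsilon>T_*+1$. Consequently $T+1\ge T'\ge c_2\varepsilon^{-2}\ln(1/\varepsilon)$, and the claim follows. ∎

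**Corollary 2.** Suppose Assumption 1 holds with $\mathcal B=[0,\Omega]$, and $G$ has a real right half-plane zero. As $\varepsilon\to0$, the infimum of the settling times of admissible loops with accuracy $\varepsilon$ is $\Theta(\varepsilon^{-2}\ln(1/\varepsilon))$. This order is attained by the reset controllers (10), initialized as in Theorem 1(iii).

## IV. Peak Errors for Multi-Sine Inputs

It remains to see whether the mean error can be replaced by the peak error. Let $W$ be a stable, strictly proper, real rational weight without zeros in the closed right half-plane. Consider the following multi-sine version of the requirement $|S_\infty|\le\gamma/|W|$.

**Definition 4.** An admissible loop has *peak level* $\gamma\ge0$ if there are finite $L$ and $T_0$ with the following property. For every multi-sine (2), with any frequencies, and every bounded $v$, all responses to $r=p+v$ satisfy

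$$|e(t)|\le\gamma\sum_{i=1}^N\frac{|c_i|}{|W(j\nu_i)|}+L\sup|v|,\qquad t\ge T_0.\tag{25}$$

The constants $L$ and $T_0$ may be arbitrarily large, but they do not depend on the input.

**Theorem 3.** Let $G(z)=0$ with $z>0$. Every admissible loop with peak level $\gamma$ satisfies $\gamma\ge|W(z)|$. If $z$ is simple and is the only zero of $G$ in the closed right half-plane, then every level $\gamma>|W(z)|$ is achieved by a linear controller.

*Proof.* Fix a response to $r(t)=W(z)e^{zt}$ and a time $t_0\ge T_0$. Let $\Pi$ be the probability measure on $[0,\infty)$ with density $2z/(\pi(z^2+\nu^2))$. Then

$$e^{-z|t-t_0|}=\int\cos\big(\nu(t-t_0)\big)\,\Pi(d\nu),\qquad t\in\mathbb R.$$

Applying the causal filter $W$ to both sides and multiplying by $e^{zt_0}$ gives

$$r(t)=e^{zt_0}\int\operatorname{Re}\big(W(j\nu)e^{j\nu(t-t_0)}\big)\,\Pi(d\nu),\qquad0\le t\le t_0.$$

By discretizing $\Pi$, we can approximate $r$ uniformly on $[0,t_0]$ by multi-sines $p$ with $\sum_i|c_i|/|W(j\nu_i)|\le e^{zt_0}$.

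Let $\tilde r=r$ on $[0,t_0]$ and $\tilde r=p$ afterwards. Choose a response to $\tilde r$ which agrees with the fixed one up to $t_0$. By (25), for $t\ge t_0$ its error and output satisfy

$$|\tilde e(t)|\le\gamma e^{zt_0}+L\sup|\tilde r-p|,\qquad|\tilde y(t)|\le|\tilde r(t)|+|\tilde e(t)|.$$

Since $\tilde r$ is bounded, the integral formula in (7) applies to this response. Using $|p|\le\|W\|_\infty e^{zt_0}$ and refining the approximation, we obtain

$$|e(t_0)|\le\gamma e^{zt_0},\qquad|\zeta(t_0)|\le\frac{\|W\|_\infty+\gamma}z\,e^{zt_0}.$$

These bounds hold for the fixed response at every $t_0\ge T_0$. In particular, $e^{-zt}\zeta(t)$ is bounded. However, by (7),

$$\frac d{dt}\big(e^{-zt}\zeta(t)\big)=-W(z)+e^{-zt}e(t).$$

If $\gamma<|W(z)|$, this derivative has constant sign and modulus at least $|W(z)|-\gamma$ for $t\ge T_0$, which is a contradiction.

The second statement uses the classical construction of [1]. Let $F=(\kappa s+1)^{-l}$, with $\kappa>0$ and $l$ so large that the stable function $Y=(W-W(z))F/(WG)$ is proper. The controller $Y/(1-GY)$ is stabilizing, and its sensitivity $S=1-GY$ satisfies

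$$WS=W(1-F)+W(z)F.$$

Since $W$ is strictly proper, $\|WS\|_\infty<\gamma$ for small $\kappa$. The filter $S$ has a finite peak gain $L$. Its transient response to $p$ is at most $Ce^{-ct}\|p\|$, and $\|p\|\le\|W\|_\infty\sum_i|c_i|/|W(j\nu_i)|$. Hence (25) holds for $T_0$ large. ∎

## V. An Illustrative Example

Consider

$$G(s)=\frac{1-s}{(1+s)^2},\qquad\mathcal B=[0,1],\qquad W(s)=\frac1{1+s}.$$

Here $z=1$, $g(t)=(2t-1)e^{-t}$, $g_0=1/\sqrt2$ and $\tau_G=\sqrt2\,(10e^{-1/2}-3)\approx4.33$.

In (6) we have $\theta=1/2$. A linear time-invariant loop therefore needs $\varepsilon(1+\varepsilon)\ge2/\pi$, which implies $\varepsilon>0.44$, however slowly it settles. The controllers (10) achieve every sufficiently small accuracy. By Corollary 2, no adaptive, switching or time-varying controller improves the order of their settling time.

For peak errors, Theorem 3 shows that no controller has a level below $1/2$. Linear loops with

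$$S(s)=1-\frac{1-s}{2(\kappa s+1)^2}$$

approach this level as $\kappa\to0$. On the same plant, reset control thus gives an unlimited improvement in accuracy and no improvement in the peak level.

## VI. Conclusion

This paper has studied what a reset controller can guarantee for all multi-sines simultaneously. For stable, strictly proper plants without zeros on the band, one zero-crossing reset controller makes the mean error arbitrarily small with an $L_1$ gain arbitrarily close to one. For a plant with a real right half-plane zero and a band starting at zero frequency, the linear trade-off is replaced by a settling time of order $\varepsilon^{-2}\ln(1/\varepsilon)$, which is optimal among causal controllers. In contrast, a uniform and robust multi-sine extension of the pseudo-sensitivity obeys the linear limit due to that zero.

The controller establishes a performance limit and is not proposed as a practical tuning, since its order and constants are large. The least order needed for a given accuracy, and the sharp settling time for plants with only complex right half-plane zeros, remain open.

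## Appendix

We use Talagrand's minoration for Bernoulli processes [21, Ch. 6]. There is an absolute constant $c_0>0$ with the following property. Let $v_1,\dots,v_H\in\mathbb R^K$ satisfy $\|v_m\|_\infty\le b$ and $\|v_m-v_{m'}\|_2\ge a$ for $m\ne m'$. If $\epsilon_l$ are independent uniform signs, then

$$\mathbb E\max_m\sum_l\epsilon_lv_{m,l}\ge c_0\min\big\{a\sqrt{\ln H},\ a^2/b\big\}.\tag{26}$$

**Lemma 4.** There is an absolute constant $c_1>0$ such that the variable (23) satisfies $\mathbb E\Gamma\ge c_1\sqrt{T\ln T}$ for all sufficiently large integers $T$.

*Proof.* The instants at which a fresh sign is drawn divide $[0,T)$ into intervals $I_1,\dots,I_K$. Given this partition, the values of $r$ on the intervals are independent uniform signs. The conditional mean of $\Gamma$ is then the left-hand side of (26), with $v_{m,l}=\int_{I_l}p_m$ and $H=\lfloor\sqrt T\rfloor$. It is non-negative for every partition.

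Since $\mathbb E(K-1)\le n\Delta=T$, the probability that $K>5T$ is at most $1/4$. The probability that some interval is longer than $T^{1/4}$ is at most $T^2e^{1-T^{1/4}}$, which is below $1/4$ for large $T$. With probability at least $1/2$ neither event occurs. Consider such a partition, for which $\|v_m\|_\infty\le T^{1/4}$.

Let $f=p_m-p_{m'}$ with $m\ne m'$. Since $\int_0^Tf^2=T$ and $|f|\le2$, we have $\int_0^T|f|\ge T/2$. Moreover, $|\dot f|\le4\pi T^{-1/2}$. On each $I_l$, either $f$ has constant sign or $|f|\le4\pi T^{-1/4}$. For large $T$ it follows that

$$\|v_m-v_{m'}\|_1\ge T/2-4\pi T^{3/4}\ge T/4.$$

By the Cauchy–Schwarz inequality and $K\le5T$, $\|v_m-v_{m'}\|_2^2\ge T/80$. Apply (26) with $a^2=T/80$ and $b=T^{1/4}$. For large $T$ the minimum equals $a\sqrt{\ln H}$, which proves the claim. ∎
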